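# RECOVERY OF FUNCTIONS OF MANY VARIABLES VIA MULTIPLE LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, DeVore, Foucart and Rauhut recover the members of a union $\mathcal A_r$ of anisotropic Fourier algebras in $d$ variables, with error of order $s^{-r}$, from $O_r(s\ln^4(s)\ln d)$ samples. We show that $O_r(s(1+\ln d/\ln s))$ samples suffice. This order is optimal among nonadaptive methods that tolerate sample errors of size $s^{-\beta}$, for fixed $\beta\ge r+1$. For exact samples it is optimal when $d$ is at most polynomial in $s$ and, if $r<1$, when $\ln d$ is. We also show that $O(s(\ln d+\ln\ln s))$ samples recover every function in the Fourier algebra as accurately, up to a constant, as the best frequency box of cardinality $s$. For this task, order $s\ln d$ nonadaptive samples are necessary.

***Keywords—*** High-dimensional approximation, Fourier algebra, rank-1 lattices, structured sparsity, sample complexity.

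## 1. INTRODUCTION

A function of many variables can be learned from few of its values only if it has more structure than smoothness. One possibility is that it depends on a few unknown variables [5]. A more flexible one, proposed in [4], is that it is rough in only a few unknown directions. For the resulting class $\mathcal A_r$, Theorem 1 of [4] states that
$$m\ge C(1+2/r)\ln(d)\,s\ln^4(s)$$
samples give an error of order $s^{-r}$ in the norm of the Fourier algebra.

That bound rests on the restricted isometry property for $s$-sparse vectors of length $N$. For Fourier matrices, the number of rows required has since been lowered to $O(s\ln^2(s)\ln N)$ [6] and to $O(s\ln(s)\ln(2eN/s))$ [3]. The approach cannot go below order $s\ln(N/s)$, see [11]. For the search set of [4] and $d\ge s$, this barrier has order $s\ln(s)\ln d$. Unknown anisotropy is also studied in [1, 13, 14], with constants that depend on $d$.

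We pass below this barrier by using structured sampling points. Our main result, Theorem 2, needs only
$$m\le C\Big(1+\frac1r\Big)\,s\,\Big(1+\frac{\ln d}{\ln s}\Big)$$
samples. Thus $O_r(s)$ samples suffice when $d$ is bounded by a fixed power of $s$. On the way we treat the box model of [4] with $O(s(\ln d+\ln\ln s))$ samples (Theorem 1). Section 5 proves the lower bounds described in the abstract. We make no claim about running time.

Throughout, $d\ge2$ and $s\ge3$ are integers. Sampling points are fixed in advance, and constants are absolute unless indicated otherwise.

## 2. FREQUENCY BOXES

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Functions are $1$-periodic in each variable and have Fourier coefficients $c_k(f)$. For $U\subset\mathbb Z^d$ put
$$\|f\|_U:=\sum_{k\in U}|c_k(f)|,\qquad \|f\|_{A_1}:=\|f\|_{\mathbb Z^d}.$$
The Fourier algebra $A_1$ consists of the continuous functions with $\|f\|_{A_1}<\infty$.

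As in [4], $\mathcal M_s$ is the family of boxes $S=\{k:|k_j|\le n_j \text{ for all } j\}$, $n_j\in\mathbb N_0$, with $\prod_j(2n_j+1)\le s$. Their union is the hyperbolic cross $H_s^d$, and
$$\widetilde\sigma_s(f):=\min_{S\in\mathcal M_s}\|f\|_{S^c}.$$
The *rank* of $S$ is $K(S):=\max\{1,\#\{j:n_j\ge1\}\}\le\log_3s$.

Let $\mathcal M_s'\subset\mathcal M_s$ consist of the boxes whose nonzero $n_j$ have the form $\lfloor(1+1/d)^a\rfloor$, $a\in\mathbb N_0$. There are at most $3d\ln s$ such values. Hence $\mathcal M'_s$ has at most $\Lambda^K$ members of rank at most $K$, where
$$\Lambda:=4d^2\ln s.$$
Since $(1+1/d)^d<3$, every member of $\mathcal M_s$ lies in a member of $\mathcal M'_{3s}$.

## 3. RECOVERY VIA MULTIPLE LATTICES

A prime $p$ and a vector $z\in\mathbb Z_p^d$ define a *lattice* $\mathcal L$ with points $xz/p$, $0\le x<p$. The values of $v\in A_1$ at these points determine
$$|v|_{\mathcal L}:=\sum_{a\in\mathbb Z_p}\Big|\frac1p\sum_xv(xz/p)e(-ax/p)\Big|=\sum_{a\in\mathbb Z_p}\Big|\sum_{k\cdot z\equiv a}c_k(v)\Big|.$$
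The triangle inequality and Parseval's identity give
$$|v|_{\mathcal L}\le\|v\|_{A_1},\qquad |v|_{\mathcal L}\le\sqrt p\,\max_x|v(xz/p)|.\tag{1}$$

We say that $k$ *meets* $T$ on $\mathcal L$ if $k\cdot z\equiv k'\cdot z \pmod p$ for some $k'\in T\setminus\{k\}$. If $U\subset T$ and no element of $U$ meets $T$, then
$$\|v\|_U\le|v|_{\mathcal L}+\|v\|_{T^c}.\tag{2}$$
Isolating frequencies on several random lattices is an idea from [9, 10], where the frequency set is known.

A *batch* is a list of $L$ lattices. Let $T^+$ be the set of $k\in T$ that meet $T$ on more than $L/2$ of them. Averaging (2) gives
$$\|v\|_{T\setminus T^+}\le2\Big(\|v\|_{T^c}+\frac1L\sum_{\mathcal L}|v|_{\mathcal L}\Big).\tag{3}$$
Let $B(U,W)$ be the set of $k\in U$ that meet $W$ on more than $L/4$ lattices. Then
$$\#(U\cup W)^+\le\#B(U,U)+5\,\#W.\tag{4}$$
Indeed, an element of $(U\cup W)^+$ outside $W\cup B(U,U)$ meets $W$ but not $U$ on more than $L/4$ lattices. On any one lattice, at most $\#W$ elements of $U$ do this, because they have distinct residues.

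We also use a standard tail bound. If each of $L$ successive events has conditional probability at most $\pi$, then at least $\tau L$ of them occur with probability at most $2^L\pi^{\tau L}$.

**Theorem 1.** *There are $m\le Cs(\ln d+\ln\ln s)$ points such that, from the values of any $f\in A_1$ at these points, one can reconstruct $\widetilde f$ with spectrum in a box of $\mathcal M_{3s}$ and*
$$\|f-\widetilde f\|_{A_1}\le161\,\widetilde\sigma_s(f).$$

There are roughly $d^K$ boxes of rank $K$, so a plain union bound would cost a factor $K$. The first lemma compensates for this with a failure probability that is exponentially small in $K$. Set $q:=0.95$ and $\epsilon_K:=\max\{q^K,\Lambda^{-2}\}$.

**Lemma 1.** *There is a constant $K_0\ge2$ with the following property. Let $p\ge40s$ be prime and $z$ uniform in $\mathbb Z_p^d$. Let $S,S'\in\mathcal M_s$ have larger rank $K\ge K_0$, and let $u_k\in[0,1]$ for $k\in S$. If $Z$ is the sum of $u_k$ over those $k\in S$ that meet $S'$, then*
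$$\mathbb P\Big(Z>\frac1{40}\sum_ku_k+q^Ks\Big)\le q^K.$$

*Proof.* Let $\mu(h)$ be the sum of $u_k$ over $S\cap(S'+h)$, and let $M(h)=\#(S\cap(S'+h))\ge\mu(h)$. Then
$$Z\le\sum_{h\ne0}\mu(h)\,1_{\{h\cdot z\equiv0\}},$$
and each event with $M(h)\neq0$ has probability $1/p$.

Put $N_j=2\max(n_j,n_j')+1$, so that $|h_j|<N_j$ whenever $M(h)\ne0$. Call $j$ *short* if $N_j\le\sqrt s$. At most two coordinates are not short. Let $h^\circ$ be the restriction of $h$ to the short coordinates. Split the last sum as $Z_1+Z_2$, where $Z_1$ contains the terms with $\gcd(h^\circ)=1$. Note that $\mathbb EZ_1\le(s/p)\sum_ku_k$.

Suppose that two vectors $h,h'$ occurring in $Z_1$ are proportional modulo $p$. The $2\times2$ minors of $(h^\circ,h'^\circ)$ have size at most $2s<p$, so they vanish. Thus $h'^\circ=\pm h^\circ$. It follows that $h'\equiv\pm h$, and then $h'=\pm h$. All other pairs give independent events.

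The Dirichlet kernel with $N\ge3$ terms satisfies $\|D\|_4^4=(2N^3+N)/3\le\frac{19}{27}N^3$. With $D_S=\sum_{k\in S}e(k\cdot t)$, we obtain
$$\operatorname{Var}Z_1\le\frac2p\sum_hM(h)^2\le\frac2p\|D_S\|_4^2\|D_{S'}\|_4^2\le0.84^Ks^2.$$

Next let $h=k-k'$, with $k\in S$ and $k'\in S'$ independent and uniform. Its coordinates are independent. There are $n\ge K-2$ short coordinates with $N_j\ge3$, and the other short coordinates of $h$ vanish. For each of these $n$ coordinates and each integer $g\ge2$,
$$\mathbb P(h_j=0)\le\tfrac13,\qquad\mathbb P(g\mid h_j)\le\tfrac23,\qquad\mathbb P(g\mid h_j,\ h_j\ne0)\le\tfrac2g.$$
Distinguishing whether $h^\circ$ has at least two nonzero entries gives
$$\mathbb P(\gcd(h^\circ)\ne1)\le n3^{1-n}+n^2\big(\tfrac23\big)^{n-2}\sum_{g\ge2}\frac4{g^2}\le C\,0.75^K.$$
Therefore $\mathbb EZ_2\le C\,0.75^Ks$. By the inequalities of Chebyshev and Markov, the probability in the lemma is at most $C(0.84^Kq^{-2K}+0.75^Kq^{-K})$. This is below $q^K$ for large $K$. ∎

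The next proof uses bounded multiplicative weights, a device borrowed from hard-core sets and smooth boosting [7].

**Lemma 2.** *There is a batch with $O(s\ln\Lambda)$ points such that $\#B(S,S')\le C\epsilon_Ks$ for all $S,S'\in\mathcal M_s'$, where $K$ is the larger rank.*

*Proof.* Enlarge $K_0$ so that $q^{K_0/32}\le1/2$. The claim is trivial for $K<K_0$. Take a prime $p\in(40s,80s]$ and $L=\lceil C\ln\Lambda\rceil$ independent uniform vectors $z$.

Fix $S,S'$ with $K\ge K_0$, and let $\Psi(x)=\ln(1+\exp x)$. Give each $k\in S$ a counter $x_k$, initially $-L/16$, and reveal the lattices one at a time. At each step put $u_k=\Psi'(x_k)$, and let $\xi_k\in\{0,1\}$ indicate whether $k$ meets $S'$ on the new lattice.

Call the step *irregular* if the event of Lemma 1 occurs, and leave the counters unchanged in that case. At a regular step add $\xi_k-1/16$ to $x_k$. Since
$$\Psi(x_k+\xi_k-\tfrac1{16})-\Psi(x_k)\le u_k\big(\exp(\xi_k-\tfrac1{16})-1\big)\le u_k(2\xi_k-\tfrac1{20}),$$
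the sum $\sum_k\Psi(x_k)$ grows by at most $2q^Ks$ per step.

If fewer than $L/16$ steps are irregular, every $k\in B(S,S')$ ends with $\Psi(x_k)\ge x_k\ge L/16$. Then
$$\frac L{16}\,\#B(S,S')\le s\exp(-L/16)+2Lq^Ks,$$
which gives the claim. The probability that some pair has $L/16$ or more irregular steps is at most
$$\sum_{K\ge K_0}\Lambda^{2K}2^Lq^{KL/16}\le\sum_{K\ge1}(\Lambda^2q^{L/32})^K<1.\qquad∎$$

**Lemma 3.** *Consider a family of frequency sets $U\subset[-s/2,s/2]^d$, each labelled by an integer rank $K\in[1,\log_3s]$, with at most $\Lambda^{2K}$ sets of rank $K$. Fix $C_0\ge1$.*

*(a) If always $\#U\le C_0\epsilon_Ks$, then some batch satisfies $\#B(U,U)\le C_0\Lambda^{-2}s$ for all $U$.*

*(b) If always $\#U\le C_0\Lambda^{-2}s$, then some batch satisfies $U^+=\emptyset$ for all $U$.*

*Both batches have $O_{C_0}(s\ln\Lambda)$ points.*

*Proof.* (a) Only sets with $\epsilon_K=q^K$ need attention. Take a prime $p\in(16C_0s,32C_0s]$ and $L=\lceil C\ln\Lambda\rceil$ random vectors $z$. A given $k\in U$ meets $U$ on one lattice with probability at most $q^K/16$. It therefore lies in $B(U,U)$ with probability at most $q^{KL/4}$. The expected sum of $\#B(U,U)$ over these sets is at most
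$$C_0s\sum_K\Lambda^{2K}q^{KL/4}\le C_0\Lambda^{-2}s.$$

(b) Let $n=\lceil C_1s/\ln s\rceil$ with $C_1\ge1$, so that $n^2>s$. For each lattice, choose $p$ uniformly among the primes in $(n,2n]$, and then $z$ uniformly. By Chebyshev's estimate there are at least $cn/\ln n$ such primes. At most one of them divides a given nonzero integer of size at most $s$. Hence two distinct frequencies have the same residue with probability at most $C\ln(n)/n$.

Since $\Lambda\ge\ln s$, we can choose $C_1=C_1(C_0)$ so that $k\in U$ meets $U$ with probability at most $1/16$. Then $\mathbb P(k\in U^+)\le2^{-L}$. There are at most $2C_0s\Lambda^{2\log_3s}$ pairs $(U,k)$, so $L=O_{C_0}(\ln s\ln\Lambda)$ suffices. Each lattice has at most $2n$ points. ∎

*Proof of Theorem 1.* We choose four batches in turn. For $S,S'\in\mathcal M_s'$ with $K(S)\le K(S')=K$, put $T_0=S\cup S'$, and put $T_a=T_{a-1}^+$ with respect to batch $a$.

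Batch 1 is that of Lemma 2. It gives $T_1\subset U\cup W$, where
$$U=B(S,S),\qquad W=B(S,S')\cup B(S',S)\cup B(S',S').$$
Here $U$ depends only on $S$, and $\#U\le C\epsilon_{K(S)}s$, while $\#W\le C\epsilon_Ks$.

Batch 2 comes from Lemma 3(a), applied to the sets $U$ indexed by $S$. By (4), $\#T_2\le C\epsilon_Ks$. Batch 3 comes from Lemma 3(a), applied to the sets $T_2$ indexed by $(S,S')$. It gives $\#T_3\le C\Lambda^{-2}s$. Batch 4 comes from Lemma 3(b) and gives $T_4=\emptyset$.

Let $|v|_*$ be the largest of the four batch averages of $|v|_{\mathcal L}$. This seminorm depends only on the samples, and $|v|_*\le\|v\|_{A_1}$. By (3), the quantity $\|v\|_{T_a^c}+|v|_*$ at most triples when $a$ increases by one. Consequently
$$\|v\|_{A_1}\le80\,|v|_*\quad\text{whenever $v$ has spectrum in }S\cup S'.\tag{5}$$

We finish with the decoder for restricted isometries in $\ell_1$, as in [8, Appendix A]. Carry out the construction with $3s$ in place of $s$. Let $\widetilde f$ minimize $|f-g|_*$ over all $g$ with spectrum in a box of $\mathcal M'_{3s}$. Some such $g$ satisfies $\|f-g\|_{A_1}\le\widetilde\sigma_s(f)$. For this $g$ we have $|\widetilde f-g|_*\le2\widetilde\sigma_s(f)$, and (5) yields the result. ∎

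## 4. UNIONS OF ANISOTROPIC FOURIER ALGEBRAS

For $\alpha\in(0,\infty)^d$ and $r>0$, define
$$\|f\|_{A_\alpha}:=\sum_k|c_k(f)|\prod_j(1+|k_j|)^{\alpha_j},\qquad\|f\|_{\mathcal A_r}:=\inf_{\sum_j1/\alpha_j\le1/r}\|f\|_{A_\alpha}.$$
The class $\mathcal A_r$ of [4] consists of the functions for which the infimum is finite.

If the weight is replaced by $\max_j(1+2|k_j|)^{\alpha_j}$, Theorem 1 gives the rate $s^{-r}$ at once, because the box $\{1+2|k_j|\le s^{r/\alpha_j}\}$ belongs to $\mathcal M_s$.

The product weight needs its own argument, since the bound $\widetilde\sigma_s(f)\le Cs^{-r}\|f\|_{\mathcal A_r}$ does not hold uniformly in $d$. To see this, take $f=d^{-1}\sum_je(t_j)$, $\alpha_j=dr$ and $s=3^{3d/4}$, with $4\mid d$. Then $\widetilde\sigma_s(f)=1/4$, whereas $s^{-r}\|f\|_{A_\alpha}\to0$ as $d\to\infty$.

**Theorem 2.** *Let $r>0$. There is a set of*
$$m\le C\Big(1+\frac1r\Big)\,s\,\Big(1+\frac{\ln d}{\ln s}\Big)$$
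*points with the following property. From the values of any $f\in\mathcal A_r$ at these points, given up to errors of known size $\nu\ge0$, one can reconstruct $\widetilde f$ with spectrum in $H_{2s}^d$ and*
$$\|f-\widetilde f\|_{A_1}\le C\big(s^{-r}\|f\|_{\mathcal A_r}+s\nu\big).$$

A factor $\ln d/\ln s$ also arises for block-sparse vectors in [8], where the measurements are general linear functionals.

Put $\lambda=\log_2s$, $\theta_l=r/\alpha_l$ and $w_\theta(k)=\prod_l(1+|k_l|)^{1/\theta_l}$. Then $\sum_l\theta_l\le1$, and the weight of $A_\alpha$ is $w_\theta^r$. Let $\Gamma_i=\mathbb Z\mathbf e_i$ be the $i$th frequency axis.

Call $(\theta,i,\gamma)$ *admissible* if $\theta_i=1-\eta$ is a largest entry of $\theta$ and
$$0\le\gamma\le\min\Big\{\frac\lambda4,\ \frac1{4\min(\eta,1/2)}\Big\}.$$
To such a triple attach the set $R=\{k\notin\Gamma_i:w_\theta(k)\le s2^\gamma\}$. The next lemma shows that few relevant frequencies lie off the roughest axis, even at an accuracy higher than $s^{-r}$.

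**Lemma 4.** *There is $n=Cs2^{-\sqrt\lambda}$ such that every such $R$ has at most $n$ elements and lies in $[-n,n]^d$. The number of distinct pairs $(R,i)$ is at most $\exp(C(\lambda\ln d+\lambda^3))$.*

*Proof.* We use $\sum_{a\ge2}a^{-b}\le2^{-b}(1+2/(b-1))$ for $b>1$.

Suppose first that $\eta\le1/4$. Put $b=(1-\eta)/\eta\ge3/(4\eta)\geq 3$, and $x_l=\theta_l/\eta$ for $l\ne i$. Then $\sum x_l\le1$ and $2^{-b/x_l}\le x_l2^{-b}$. Summing over the nonzero $k'$ with $k_i'=0$ gives
$$\sum_{k'}w_\theta(k')^{-(1-\eta)}\le\prod_{l\ne i}(1+4x_l2^{-b})-1\le6\cdot2^{-b}.$$
For each $k'$, at most $2(s2^\gamma/w_\theta(k'))^{1-\eta}$ elements of $R$ lie in $k'+\Gamma_i$. Hence
$$\#R\le12\,s\,2^{-\eta\lambda-1/(2\eta)}\le12\,s\,2^{-\sqrt\lambda}.$$

If $\eta>1/4$, then $\gamma\le1$ and all $\theta_l<3/4$. In that case
$$\#R\le(2s)^{7/8}\sum_kw_\theta(k)^{-7/8}\le(2s)^{7/8}\prod_l(1+30\theta_l)\le Cs2^{-\sqrt\lambda}.$$
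Moving a nonzero coordinate of $k\in R$ towards zero, without reaching zero, stays in $R$. Thus $|k_l|\le\#R$.

Finally, $s2^\gamma\le s^2$, so $R$ involves only the $D\le2\lambda$ coordinates with $\theta_l\ge1/(2\lambda)$. These can be chosen in at most $(d+1)^{2\lambda}$ ways. On them, the condition $w_\theta(k)\le s2^\gamma$ is a linear inequality in the variables $\ln(1+|k_l|)$, with $|k_l|\le s^2$. By Sauer's lemma [12], half-spaces cut at most $(N+1)^{D+1}$ subsets out of $N$ points of $\mathbb R^D$. Take $N=(2s^2+1)^D$. ∎

*Proof of Theorem 2.* The sampling set has two parts.

*Part I: differences of lattices.* Fix a prime $p\in(4n,8n]$. A *block* consists of a uniform $z\in\mathbb Z_p^d$ and two shifts $a,b\in[0,1]^d$, all independent. The coordinates of $a$ and $b$ are independent. Each is zero with probability $1/2$ and uniform otherwise.

We sample the lattice of $z$ shifted by $0$, $a$, $b$ and $a+b$. This gives the values on that lattice of
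$$\Delta v(t)=v(t+a+b)-v(t+a)-v(t+b)+v(t).$$
The operator $\Delta$ has the Fourier multiplier $\mu_k=(e(k\cdot a)-1)(e(k\cdot b)-1)$.

Given pairs $(R,i)$ and $(R',j)$, put $\Gamma=\Gamma_i\cup\Gamma_j$ and $T=(R\cup R')\setminus\Gamma$. Call a block *good* for $k\in T$ if $a_i=b_j=0$, $|\mu_k|\ge1$, and $k$ does not meet $T$.

Since $k$ has a nonzero coordinate other than the $i$th, the event $\{a_i=0,\ |e(k\cdot a)-1|\ge1\}$ has probability at least $\frac14\cdot\frac23$. The same holds for $b$ and $j$. By Lemma 4, $k$ meets $T$ with probability at most $2n/p\le1/2$. So a block is good with probability at least $1/72$.

By Hoeffding's inequality and Lemma 4, we can fix $O(\lambda\ln d+\lambda^3)$ blocks such that, for all pairs and all $k\in T$, at least a fraction $1/144$ of them are good. They contain
$$O\big(s2^{-\sqrt\lambda}(\lambda\ln d+\lambda^3)\big)=O\big(s(1+\ln d/\ln s)\big)$$
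points.

*Part II: shifted diagonals.* Put $r_0=\min(r,1)$. For each integer $0\le\kappa\le\lambda/2$, set
$$\gamma_\kappa=\frac{\lambda}{4\kappa+4},\qquad Q_\kappa=2^{r_0\gamma_\kappa}\le s^{1/4},$$
and fix a prime $p_\kappa\in(16s2^{-\kappa},32s2^{-\kappa}]$.

Let $y$ be uniform in $\mathbb Z_{p_\kappa}^d$. For $i\ne j$ and $a\not\equiv0$, the inequality
$$|e(a(y_j-y_i)/p_\kappa)-1|\ge\frac1{8Q_\kappa}\tag{6}$$
fails with probability at most $1/p_\kappa+1/(16Q_\kappa)\le1/(8Q_\kappa)$. Among $L$ independent vectors $y$, it fails for more than half with probability at most $(2Q_\kappa)^{-L/2}$. We can therefore fix
$$L_\kappa\le1+C\,\frac{(\kappa+1)\ln(sd)}{r_0\ln s}$$
vectors $y$ such that, for every $(i,j,a)$, at least half of them satisfy (6).

For these vectors and for $y=0$, we sample at $(x\mathbf 1+y)/p_\kappa$, $0\le x<p_\kappa$, where $\mathbf 1=(1,\dots,1)$. The total $\sum_\kappa p_\kappa(L_\kappa+1)$ obeys the bound of the theorem, since $\sum_\kappa(\kappa+1)2^{-\kappa}<\infty$.

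*A stability estimate.* Let $f\in A_\alpha$ and $g\in A_{\alpha'}$, with parameters $\theta$ and $\theta'$ of sum at most one. Put $F=\|f\|_{A_\alpha}+\|g\|_{A_{\alpha'}}$. Suppose that $v=f-g$ is bounded by $2\nu$ at all sampling points. We claim that
$$\|v\|_{A_1}\le C(Fs^{-r}+s\nu).\tag{7}$$

Let $\theta_i$ and $\theta'_j$ be largest entries. By symmetry, assume $\theta_j'\le\theta_i$. Choose
$$\kappa=\lfloor\lambda\min(1-\theta'_j,\,1/2)\rfloor,\qquad\gamma=\gamma_\kappa,\qquad Q=Q_\kappa.$$
Both $(\theta,i,\gamma)$ and $(\theta',j,\gamma)$ are then admissible. Define $\Gamma$ and $T$ from their sets $R$ and $R'$ as in Part I.

*Step 1: off the axes.* We always have $|\mu_k|\le4$. If $a_i=b_j=0$, then $\mu_k=0$ on $\Gamma$. Apply (2) to $\Delta v$ and the set of $k\in T$ for which a given block is good. Averaging over the blocks and using (1), we get
$$\|v\|_T\le C\big(\|v\|_{(T\cup\Gamma)^c}+\sqrt s\,\nu\big).$$
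Outside $T\cup\Gamma$, both $w_\theta$ and $w_{\theta'}$ exceed $s2^\gamma$. Therefore
$$\|v\|_{\Gamma^c}\le C\big(Fs^{-r}/Q+\sqrt s\,\nu\big).\tag{8}$$

*Step 2: the axis $\Gamma_j$, if $j\ne i$.* For $a\not\equiv0\pmod{p_\kappa}$ and $l\in\{i,j\}$, let $V_l(a)=\sum_{h\equiv a}c_{h\mathbf e_l}(v)$. Applying (1) to $v(\cdot+y/p_\kappa)$ on the diagonal lattice gives, for each shift $y$ that we use,
$$\sum_{a\not\equiv0}\big|V_i(a)+V_j(a)\,e(a(y_j-y_i)/p_\kappa)\big|\le\|v\|_{\Gamma^c}+2\sqrt{p_\kappa}\,\nu.$$
Comparing with $y=0$ eliminates $V_i$. Averaging over $y$ and using (6) and (8), we find
$$\sum_{a\not\equiv0}|V_j(a)|\le32Q\big(\|v\|_{\Gamma^c}+2\sqrt{p_\kappa}\,\nu\big)\le C(Fs^{-r}+s\nu).$$

Since $\theta_j\le1/2$, both $s^{\theta_j}$ and $s^{\theta_j'}$ are at most $s2^{-\kappa}$. The coefficients $c_{h\mathbf e_j}(v)$ with $|h|>s2^{-\kappa}$ thus have total absolute value at most $Fs^{-r}$. The remaining nonzero $h$ have distinct nonzero residues modulo $p_\kappa$. Hence
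$$\|v\|_{\Gamma_j\setminus\{0\}}\le C(Fs^{-r}+s\nu).$$

*Step 3: the axis $\Gamma_i$.* Let $U=\{h\mathbf e_i:|h|\le s\}$. We have $\|v\|_{\Gamma_i\setminus U}\le Fs^{-r}$, so Steps 1 and 2 bound $\|v\|_{U^c}$ by the right side of (7). No element of $U$ meets $U$ on the lattice $(p_0,\mathbf 1)$. Now (1) and (2) prove (7).

*Reconstruction.* Among all pairs $(g,\alpha')$ with $\sum_l1/\alpha'_l\le1/r$ and $g$ fitting the data within $\nu$, choose one for which $\|g\|_{A_{\alpha'}}$ is at most twice the infimum. If the infimum is zero, $g=0$ fits the data. In either case $\|g\|_{A_{\alpha'}}\le2\|f\|_{\mathcal A_r}$, and (7) applies.

Let $\widetilde f$ be the partial sum of $g$ over $\{w_{\theta'}\le s\}$. This adds at most $2s^{-r}\|f\|_{\mathcal A_r}$ to the error. At most one entry of $\theta'$ exceeds $1/2$, so $\prod_l(2|k_l|+1)\le2w_{\theta'}(k)$. The spectrum of $\widetilde f$ therefore lies in $H_{2s}^d$. ∎

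Truncating at $s/2$ instead gives spectrum in $H_s^d$, as in [4], at the price of a factor $2^r$ in the error.

## 5. LOWER BOUNDS

Both proofs apply the pigeonhole principle to the points in a thin slab. This idea is used for the dispersion of point sets in [2].

**Theorem 3.** *If a method based on $m$ exact samples satisfies $\|f-\widetilde f\|_{A_1}\le C_0\widetilde\sigma_s(f)$ for all $f\in A_1$, then $m\ge c(C_0)\,s\ln d$.*

*Proof.* Assume $C_0\ge1$. Let $v$ vanish at the sampling points, let $S,S'\in\mathcal M_s$, and let $g$ be the partial sum of $v$ over $S'\setminus S$. The functions $v-g$ and $-g$ have the same samples, and $-g$ is reconstructed exactly. Hence
$$\|v\|_{A_1}\le C_0\|v\|_{(S\cup S')^c}.\tag{9}$$
Taking for $S=S'$ a longest segment shows that $m\ge s-1$. This settles $d=2$.

For $d\ge3$, put $\varepsilon=1/(3C_0)$, $N=\lfloor(s-3)/6\rfloor$ and $n=\max\{1,\lfloor\varepsilon N\rfloor\}\ge c(C_0)s$. If $n=1$, let $\psi=1$. Otherwise let $\psi$ be the tent of height one on an interval of length $1/n$ whose interior contains the first coordinates of at most $m/n$ sampling points.

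In both cases $\|\psi\|_{A_1}=1$. Moreover $\sum_{|k|>N}|c_k(\psi)|\le\varepsilon$, because the tent has $|c_k|\le2n/(\pi k)^2$.

Let $Y$ be the set of sampling points with $\psi(t_1)\ne0$. Give the restrictions of $A_1$ to $Y$ the quotient norm. The functions $e(t_j)$, $j\ge2$, lie in its unit ball. If $d-1>(1+2/\varepsilon)^{2\#Y}$, comparison of volumes gives distinct $i,j\ge2$ and $h$ with $\|h\|_{A_1}\le\varepsilon$ such that $e(t_i)-e(t_j)=h$ on $Y$. The function
$$v=\psi(t_1)\big(e(t_i)-e(t_j)-h(t)\big)$$
then vanishes at all sampling points, and $\|v\|_{A_1}\ge2-\varepsilon$.

Let $S$ be the box with $n_1=N$, $n_i=1$ and all other $n_l=0$. Define $S'$ likewise with $j$. Then $\|v\|_{(S\cup S')^c}\le3\varepsilon$, contradicting (9). So $m/n\ge\#Y\ge c(C_0)\ln d$. ∎

**Theorem 4.** *Let $r,\beta>0$. There are $c_1=c_1(r)>0$ and $c_2=c_2(r,\beta)>0$ with the following property. Every method with $m<c_2s(1+\ln d/\ln s)$ samples has worst-case error at least $c_1s^{-r}$ on $\{\|f\|_{\mathcal A_r}\le1\}$, even in the supremum norm, in each of these settings:*

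*(i) the samples carry errors of size up to $s^{-\beta}$;*

*(ii) the samples are exact and $d\le s^\beta$;*

*(iii) the samples are exact, $r<1$ and $\ln d\le s^\beta$.*

*Proof.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ with maximum one and support in $[0,1]$. Put $\psi_b(x)=\psi(sx-b)$ on $[0,1]$, for integers $0\le b<s$. Letting $\alpha_j$ decrease to $r$ shows that $\|\psi_b(t_j)\|_{\mathcal A_r}\le C_rs^r$, where $C_r\ge1$.

If $m<s$, some $\psi_b(t_1)$ vanishes at all sampling points and cannot be distinguished from zero. This proves (ii). In the other cases it lets us assume $L:=\lfloor m/s\rfloor\ge1$.

For each $j$, choose $b_j$ such that $\psi_{b_j}(t_j)$ is nonzero at no more than $L$ sampling points. Let $1/\delta$ be a positive integer. For each point, record the cell $[a\delta,(a+1)\delta)$, $a\in\mathbb N_0$, that contains the value of $\psi_{b_j}(t_j)$. The number of possible records is at most
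$$\binom mL(1+1/\delta)^L\le(12s/\delta)^L.$$
So two coordinates $i\ne j$ have the same record unless
$$L\ge\frac{\ln d}{\ln(12s/\delta)}.\tag{10}$$

In case (i), take $1/\delta=\lceil s^\beta\rceil$. For small $c_2$, inequality (10) fails. The functions $\psi_{b_i}(t_i)$ and $\psi_{b_j}(t_j)$, divided by $C_rs^r$, then admit the same data. Their distance is $1/(C_rs^r)$, which proves (i).

In case (iii), let $\psi$ be the tent on $[0,1]$ instead, and take $1/\delta=\lceil(2L+2)^{1/(1-r)}\rceil$. For small $c_2$ we have $L\le\ln d\le s^\beta$. Then $\ln(1/\delta)\le C_{r,\beta}\ln s$, and (10) fails again.

The common record uses at most $L+1$ cells. Let $\chi(y)$ be the measure of the part of $[0,y]$ outside these cells. The functions $\chi(\psi_{b_i}(t_i))$ and $\chi(\psi_{b_j}(t_j))$ have identical samples, and their distance is $\chi(1)\ge1/2$.

Each of them is a tent minus at most $L+1$ trapezoids of height $\delta$ and slopes $\pm2s$. Such a trapezoid has $|c_0|\le\delta$ and $|c_k|\le\min(\delta/|k|,s/k^2)$ for $k\ne0$. Since $r<1$, this gives
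$$\sum_k(1+|k|)^r|c_k|\le C_rs^r\delta^{1-r}.$$
The tent is the case $\delta=1$. As $(L+1)\delta^{1-r}\le1/2$, both functions have $\mathcal A_r$-norm at most $2C_rs^r$. Normalizing them proves (iii). ∎

Thus the number of samples in Theorem 2 has the optimal order in settings (ii) and (iii), and in setting (i) when $\beta\ge r+1$. The number in Theorem 1 has the optimal order whenever $\ln s$ is bounded by a fixed power of $d$, in particular for all $s\le2^d$.

Two questions remain open. One is whether the term $\ln\ln s$ in Theorem 1 is needed. The other is the complexity of $\mathcal A_r$ for exact samples outside the ranges (ii) and (iii).
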